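\documentclass[12pt]{article}
\usepackage[round,authoryear]{natbib}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\aut}{aut}

\begin{document}
\title{Infinitely Many Sparsity Thresholds for Layer Clustering\\ in Mixture Multi-layer Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how sparse a mixture multi-layer stochastic block model can be before its layers can no longer be clustered. The model has $n$ nodes with independent random memberships and $L$ layers, where $L\to\infty$ and $L=o(n)$. Its edge probabilities are fixed positive multiples of a sparsity level $p$. We attach to each model an index $k\in\{1,2,\dots,\infty\}$, defined through the smallest edge-colored trees that tell its classes apart. For finite $k$, consistent clustering is possible if and only if $Lnp\gg(L/n)^{1/k}$. If also $L\log L=o(n)$, exact recovery has a sharp threshold at $Lnp=(L\log L/(In))^{1/k}$, with an explicit constant $I$. A polynomial-time algorithm, given $p$, $k$, the number of classes and small enough tuning constants, attains both thresholds, although almost all nodes are then isolated in every layer. For $k=\infty$, clustering is impossible when $Lnp\to0$. Every value of $k$ occurs among two-class models that satisfy the structural assumptions of Jing, Li, Lyu and Xia.
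\end{abstract}

\section{Introduction}

The layers of a multi-layer network often fall into a few classes, each with its own community structure. \citet{jing} formalized this as the mixture multi-layer stochastic block model (MMSBM). Recovering the class of each layer is a central task, since it tells us which layers can be pooled. Write $n$ for the number of nodes, $L$ for the number of layers and $p$ for the order of the edge probabilities, so that $\Delta=Lnp$ is the order of the total degree of a node. Given a warm start, their tensor algorithm TWIST clusters the layers consistently when $\Delta\gtrsim\log^4n$, a condition they call near optimal. It recovers every label if also $\Delta\gtrsim\sqrt L\log^{5/2}n$.

Much work has followed. \citet{fan} analyze alternating minimization. \citet{lyu} find the minimax error exponent for two classes and attain it under conditions that include $\Delta\gtrsim\log^6n$. \citet{pensky} proves perfect clustering in a more general multiplex model, and \citet{wang} allow the sparsity to vary among layers. All these guarantees need $\Delta\to\infty$. In the other direction, \citet{lei} show for a symmetric two-block model that no structure can be detected when $\Delta\to0$. Together these results suggest that, unless the classes differ in density, the limit lies at $\Delta\asymp1$.

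We show that the limit depends on the model, and that infinitely many different limits occur. A small example shows why. Suppose that two classes split the nodes into two communities in two independent ways, with the same connection probabilities. If the communities have equal sizes, the layers cannot be clustered when $\Delta\to0$. If the proportions are $60\%$ and $40\%$, a single layer still says nothing about its class. However, edges from two layers of the same class now share an endpoint more often than edges from different classes. Each layer takes part in about $n\Delta^2/L$ such two-edge paths, and the threshold falls to $\Delta\asymp\sqrt{L/n}$. In other models the two-edge paths carry no signal, and the classes first differ on larger trees formed across layers. We call the number of edges needed to separate all classes the \emph{tree index} $k$.

Our contributions concern fixed models with positive block probabilities and independent random memberships, in the range $L\to\infty$, $L=o(n)$.

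First, we prove a lower bound for every such model. Suppose that $k<\infty$ and $\Delta\to0$, and put $S_k=n\Delta^k/L$. There is an explicit constant $I>0$ such that, if $S_k\to\infty$ and $IS_k\le(1-\varepsilon)\log L$, every estimator misclassifies at least a fraction $\exp\{-(1+\varepsilon)IS_k\}$ of the layers with probability tending to one. The bound is information-theoretic.

Second, we match it, including the constant $I$, in polynomial time. This is not automatic. The informative trees are colored by the classes of the other layers, which are unknown. We show that the colors can always be learned from trees with at most $k$ edges, so not knowing them costs nothing. The two bounds give the consistency threshold $\Delta\asymp(L/n)^{1/k}$ and, when $L\log L=o(n)$, a sharp threshold for exact recovery.

Finally, we construct for every $k$ a two-class model of index $k$ that meets the structural assumptions of \citet{jing}. Thus their consistency condition is optimal up to logarithms when $k=\infty$. Otherwise it can be relaxed by the factor $(n/L)^{1/k}$, up to logarithms, and by no more.

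Section~\ref{sec:model} defines the model and its index, and Section~\ref{sec:method} describes the algorithm. Section~\ref{sec:prelim} collects the tools. The main theorems and a comparison with earlier work are in Section~\ref{sec:main}, and the constructions are in Section~\ref{sec:examples}. Section~\ref{sec:discussion} concludes. The proofs follow the references.

\section{Model framework}\label{sec:model}

\subsection{Mixture multi-layer stochastic block model}

There are $q$ global communities and $m\ge2$ classes of layers. The memberships $x_1,\dots,x_n\in[q]$ are i.i.d.\ with law $\mu$. Independently, the labels $\ell=(\ell_1,\dots,\ell_L)\in[m]^L$ are i.i.d.\ with law $\pi$. Given these, the adjacency tensor $\bA=(A_1,\dots,A_L)$ has independent entries
\begin{equation}\label{eq:model}
A_l(i,j)=A_l(j,i)\sim{\rm Bern}\big(p\,P_{\ell_l}(x_i,x_j)\big),\qquad i<j,\quad l\in[L],
\end{equation}
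where $P_1,\dots,P_m$ are symmetric $q\times q$ matrices. The local communities of class $a$ are obtained by merging the global communities with equal rows in $P_a$. We omit loops, whose expected total number would be $O(Lnp)$. We view $\bA$ as one multigraph whose edges carry layer indices, and write
$$
\Delta=Lnp,\qquad S_j=n\Delta^j/L=n^2p\,\Delta^{j-1}.
$$

\begin{condition}
We use the following assumptions as $n\to\infty$.
\begin{itemize}
\item (C1): $q,m,\mu,\pi,P_1,\dots,P_m$ are fixed, all entries of $\mu,\pi,P_a$ are positive, and the $P_a$ are distinct.
\item (C2): $L\to\infty$ and $L=o(n)$.
\item (C3): $\Delta\to0$.
\end{itemize}
\end{condition}

Under (C3), all but $o(n)$ nodes have no edge in any layer, with probability tending to one. The loss of an estimator $\hat\ell$ is $\calL(\hat\ell,\ell)$, the number of misclassified layers minimized over permutations of $[m]$.

\subsection{Colored trees and the tree index}

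For functions on $[q]$, put $\ip fg=\sum_u\mu_uf(u)g(u)$ and $(P_af)(u)=\sum_vP_a(u,v)f(v)\mu_v$. Trees are finite and taken up to isomorphism, and $|T|$ is the number of edges of $T$. For a rooted tree $T$ whose edges have colors in $[m]$, define
$$
f_T=\prod_i P_{a_i}f_{T_i},
$$
where the $i$-th edge at the root has color $a_i$ and leads to the subtree $T_i$. A single node has $f_T=1$.

A \emph{marked tree} $F=\{T,T'\}$ is obtained by joining the roots of $T$ and $T'$ by an uncolored edge, so $|F|=|T|+|T'|+1$. Let $\pi(\cdot)$ be the product of $\pi_a$ over the colors of all colored edges. Let $\aut(\cdot)$ count the automorphisms that preserve the colors and the root or marked edge. Thus $\aut(F)=\aut(T)\aut(T')(1+\ind\{T=T'\})$. Set
$$
t_a(F)=\ip{f_T}{P_af_{T'}},\qquad
\theta_a(F)=\frac{\pi(F)\,t_a(F)}{\aut(F)},\qquad
\phi_T=\frac{\pi(T)f_T}{\aut(T)}.
$$
The number $t_a(F)$ is the \emph{density} of $F$ with its marked edge colored $a$: the expected product of the matrix entries along the edges, when the nodes have i.i.d.\ memberships.

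\begin{definition}[Tree index]
Let $k(a,b)=\min\{|F|:t_a(F)\ne t_b(F)\}$, with $\min\emptyset=\infty$. The tree index is $k=\max_{a\ne b}k(a,b)$. If $k<\infty$, put
\begin{equation}\label{eq:I}
I_{ab}=\max_{0\le t\le1}\sum_{|F|=k(a,b)}\Big[(1-t)\theta_a(F)+t\theta_b(F)-\theta_a(F)^{1-t}\theta_b(F)^t\Big]
\end{equation}
for $a\neq b$, and $I=\min\{I_{ab}:k(a,b)=k\}$.
\end{definition}

The number $I_{ab}>0$ is the Chernoff--Hellinger divergence of \citet{abbesandon}, here applied to tree intensities. Observe that
\begin{equation}\label{eq:double}
\ip{(P_a-P_b)f_T}{(P_a-P_b)f_T}=\ip{f_T}{(P_a-P_b)P_af_T}-\ip{f_T}{(P_a-P_b)P_bf_T}.
\end{equation}
Each term on the right equals $t_a(F)-t_b(F)$ for some $F$ with $2|T|+2$ edges. In particular, $k(a,b)\le2$ exactly when the degree functions $P_a1$ and $P_b1$ differ.

The relation $k(a,b)>s$ is an equivalence relation on $[m]$. We denote its partition by $\Pi_s$. These partitions become finer as $s$ grows, and for finite $k$ the partition $\Pi_k$ consists of singletons.

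\section{Methodology: TWIG}\label{sec:method}

\subsection{Tree-wise iterative grouping (TWIG)}

The algorithm maintains a coloring $\zeta$ of the layers, and each edge inherits the color of its layer. For a set $V$ of nodes, write $\Delta_V=L|V|p$ and $S_j(V)=|V|\Delta_V^j/L$. Let $V_T$ be the set of $i\in V$ whose component in the network induced on $V$, rooted at $i$, is the colored tree $T$. Let $V_T^l$ be the same set computed after deleting layer $l$. We use two statistics.
\begin{itemize}
\item For $F=\{T,T'\}$, $X_l(F)$ is the number of edges of layer $l$ with one end in $V_T^l$ and the other in $V_{T'}^l$.
\item Let $V'$ be disjoint from $V$ and of the same size. The $L\times L$ matrix $M_T$ is a sum over the nodes of $V'$ that have exactly two edges to $V_T$. If these edges lie in layers $l$ and $l'$, possibly equal, the node contributes $e_le_{l'}^\top+e_{l'}e_l^\top$, where $e_l$ is a standard basis vector.
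\end{itemize}
The inputs are $p$, $m$, a depth $s$ and constants $\eta,\tau\in(0,1)$.

\begin{itemize}
\item {\bf Step 1: Node splitting.}\\
Take disjoint sets $V_1,V_1',\dots,V_{m-1},V_{m-1}',V_m$ of size $\lfloor\eta n/(2m)\rfloor$, and let $V_*$ contain the other nodes. Give all layers one color.

\item {\bf Step 2: Iterative grouping.}\\
For $i=1,\dots,m-1$, do the following with $(V,V')=(V_i,V_i')$.
\begin{enumerate}
\item[(a)] For each $T$ with $2|T|+2\le s$, let $\widehat M_T$ be the Frobenius projection of $LM_T/S_{2|T|+2}(V)$ onto $\{X\succeq0:\max_lX(l,l)\le1/\tau\}$.
\item[(b)] Embed layer $l$ as
$$
y_l=\Big(e_{\zeta(l)},\ \big(X_l(F)/S_{|F|}(V)\big)_{|F|\le s},\ \big(L^{-1/2}\widehat M_T(l,:)\big)_{2|T|+2\le s}\Big).
$$
\item[(c)] Call a point $y_l$ \emph{dense} if at least $\tau L$ of the points lie within Euclidean distance $\tau$ of it. Greedily select a maximal family of dense points with mutual distances above $3\tau$. Recolor each layer by its nearest selected point.
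\end{enumerate}

\item {\bf Step 3: Tree intensities.}\\
Name the colors $1,\dots,m$. Working on $V_m$, let $\hat\theta_a(F)$ be the median of $X_l(F)/S_{|F|}(V_m)$ over the layers of color $a$. Let $\hat k(a,b)$ be the least $|F|\le s$ for which $|\hat\theta_a(F)-\hat\theta_b(F)|>\tau$.

\item {\bf Step 4: Network classes.}\\
Working on $V_*$, say that $a$ beats $b$ at layer $l$ if
$$
\sum_{|F|=\hat k(a,b)}\Big[X_l(F)\log\frac{\hat\theta_b(F)}{\hat\theta_a(F)}-S_{|F|}(V_*)\big(\hat\theta_b(F)-\hat\theta_a(F)\big)\Big]<0.
$$
Output as $\hat\ell_l$ the color that beats all the others.
\end{itemize}
If an instruction is undefined, the affected labels are arbitrary.

\subsection{Features of TWIG}

The method estimates no node membership and does not need $q,\mu,\pi$ or the $P_a$. There are never more than $1/\tau$ colors, so only boundedly many trees are used. The projection in Step 2 is a semidefinite program, and Frobenius accuracy $1$ is enough. Hence the running time is polynomial for fixed $m,s,\tau$.

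The matrices $M_T$ break symmetries. They can separate two classes whose counts $X_l(F)$ agree under the current coloring. Their analysis uses Grothendieck's inequality in the manner of \citet{guedon}. A rough clustering followed by a likelihood step is a standard design; see \citet{abbesandon}, \citet{gao} and \citet{lyu}.

\section{Preliminary results}\label{sec:prelim}

\subsection{Notations}

The constants $c,C>0$ may depend on the model and on $s,\eta,\tau$. We write w.h.p.\ for ``with probability tending to one''. For a partition $\Pi$ of $[m]$, let $[a]$ be the cell containing $a$. For a cell $\calC$, put
$$
\pi_\calC=\sum_{a\in\calC}\pi_a,\qquad P_\calC=\pi_\calC^{-1}\sum_{a\in\calC}\pi_aP_a.
$$
A \emph{$\Pi$-tree} is a tree colored by cells. We define $f_T,\phi_T,t_a,\theta_a$ for $\Pi$-trees by using $\pi_\calC,P_\calC$ on the colored edges. A coloring $\zeta$ \emph{matches} $\Pi$ if its colors can be identified one-to-one with the cells so that $\zeta(l)=[\ell_l]$ for all but $o(L)$ layers.

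\subsection{Refinement of partitions}

Define a refinement $\calR_s(\Pi)$ as follows. Two classes $a,b$ in one cell of $\Pi$ stay together if and only if
\begin{align}
t_a(F)&=t_b(F)&&\text{for all marked $\Pi$-trees with }|F|\le s,\label{eq:R1}\\
P_af_T&=P_bf_T&&\text{for all rooted $\Pi$-trees with }2|T|+2\le s.\label{eq:R2}
\end{align}
The next lemma is the reason that the unknown colors cost nothing.

\begin{lemma}[Stable partition]\label{lem:stable}
Starting from the partition with one cell, $m-1$ applications of $\calR_s$ give $\Pi_s$.
\end{lemma}

\subsection{Tree counts}

In the next two lemmas, (C1)--(C3) hold, $S_s\to\infty$ and $|V|\asymp n$. We treat $x$, $\ell$ and $\zeta$ as deterministic. We assume that the membership frequencies in $V$ (and in $V'$, where it is used) tend to $\mu$, that the label frequencies tend to $\pi$, and that $\zeta$ matches $\Pi$.

\begin{lemma}[Component counts]\label{lem:counts}
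W.h.p., simultaneously for all $l\in[L]$, $u\in[q]$ and rooted $\Pi$-trees with $|T|<s$,
\begin{equation}\label{eq:counts}
\#\{i\in V_T^l:x_i=u\}=(1+o(1))\,|V|\,\Delta_V^{|T|}\mu_u\phi_T(u),
\end{equation}
and the same holds for $V_T$. Given the layers other than $l$, the variables $X_l(F)$, $|F|\le s$, are mutually independent sums of independent Bernoulli variables. When (\ref{eq:counts}) holds for $l$, their means are $(1+o(1))S_{|F|}(V)\theta_{\ell_l}(F)$.
\end{lemma}

\begin{lemma}[One round]\label{lem:round}
If $\tau$ is below a positive constant depending only on the model and $s$, one round of Step 2 w.h.p.\ returns a coloring that matches $\calR_s(\Pi)$.
\end{lemma}

\subsection{Poisson forests and a cancellation inequality}

For the lower bound we replace the network by one with independent components. Fix $\ell\in[m]^L$, and put
$$
\bar n=n+n^{2/3},\qquad d=\bar np,\qquad h=d\sum_{l=1}^LP_{\ell_l}1.
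$$
A \emph{layered tree} $H$ is an unrooted tree, possibly a single node, whose edges carry layer indices. Write $\ell(vv')$ for the class of the layer of the edge $vv'$. With $x_v$ i.i.d.\ from $\mu$, let
$$
J_\ell(H)=\EE\Big[\prod_{v}e^{-h(x_v)}\prod_{vv'\in E(H)}P_{\ell(vv')}(x_v,x_{v'})\Big],\qquad
w_\ell(H)=\frac{\bar n\,d^{|H|}J_\ell(H)}{\aut(H)}.
$$
Take independent numbers $N_H\sim{\rm Poi}(w_\ell(H))$ of copies of each $H$, and number the nodes of the resulting forest uniformly at random. Call its law $\QQ_\ell$. Let $\PP_\ell$ be the law of the network (\ref{eq:model}) given $\ell$, when the number of nodes is $N\sim{\rm Poi}(\bar n)$.

\begin{theorem}[Poisson forest approximation]\label{thm:forest}
Under (C1)--(C3), $\max_\ell d_{\rm TV}(\PP_\ell,\QQ_\ell)\to0$.
\end{theorem}

The weights come from the branching process of \citet{bjr}; see \citet{andreis} for related work on component counts. We need an approximation in total variation because an estimator may use the whole network.

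Given $l\in\Lambda\subseteq[L]$ and an integer $\kappa$, call $H$ \emph{private to $l$} if it has $\kappa$ edges, one in layer $l$ and the others in layers outside $\Lambda$.

\begin{lemma}[Cancellation]\label{lem:cancel}
Assume (C1)--(C3). Let $\ell'$ be obtained from $\ell$ by changing $\ell_l$ from $a$ to $b$, and let $\kappa=k(a,b)$. Put $\chi(H)=(w_\ell(H)-w_{\ell'}(H))^2/w_{\ell'}(H)$. If $\kappa=\infty$, then $\chi\equiv0$. Otherwise, for large $n$ and uniformly in $\ell$ and $\Lambda\ni l$,
$$
\sum_H\chi(H)\le CS_\kappa,\qquad
\sum_{H\text{ not private to }l}\chi(H)\le CS_\kappa\big(\Delta+|\Lambda|/L\big).
$$
\end{lemma}

So components with fewer than $\kappa$ edges, although far more numerous, carry a negligible share of the information.

\section{Main results}\label{sec:main}

\subsection{Lower bound for network classification}

The estimators in this subsection may be randomized and may know all the parameters of the model.

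\begin{theorem}[Lower bound]\label{thm:lower}
Assume (C1)--(C3).
\begin{enumerate}
\item Let $k<\infty$ and $\varepsilon\in(0,1)$. If $S_k\to\infty$ and $IS_k\le(1-\varepsilon)\log L$, then every estimator satisfies, w.h.p.,
$$
L^{-1}\calL(\hat\ell,\ell)\ge\exp\big\{-(1+\varepsilon)\,I\,n^2p\,(Lnp)^{k-1}\big\}.
$$
\item Suppose that $k(a,b)=\infty$ or $S_{k(a,b)}\to0$. Take two label vectors that differ only in one layer, where they equal $a$ and $b$. The corresponding conditional laws of $\bA$ have total variation distance $o(1)$, uniformly over such pairs.
\end{enumerate}
\end{theorem}

In case 2, classes $a$ and $b$ cannot be told apart even if all other labels are revealed. In particular, consistent clustering is impossible when $k=\infty$ and $\Delta\to0$.

\subsection{Error bound of TWIG}

\begin{theorem}[Upper bound]\label{thm:upper}
Assume (C1)--(C3). Fix $s\ge1$ and $\eta\in(0,1)$, and suppose that $S_s\to\infty$. There is $\tau_0>0$, depending only on the model and $s$, such that the following hold for each fixed $\tau\in(0,\tau_0)$.
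\begin{enumerate}
\item The coloring produced by Step 2 w.h.p.\ matches $\Pi_s$.
\item If $s=k<\infty$ and $\eta=\varepsilon/(2k+2)$ with $\varepsilon\in(0,1)$, then w.h.p.
$$
L^{-1}\calL(\hat\ell,\ell)\le\exp\big\{-(1-\varepsilon)\,I\,n^2p\,(Lnp)^{k-1}\big\}.
$$
\end{enumerate}
\end{theorem}

The two theorems also describe partial recovery. If $(L/n)^{1/s}\ll\Delta\ll(L/n)^{1/(s+1)}$, the layers can be grouped according to $\Pi_s$, while no two classes in one cell of $\Pi_s$ can be distinguished.

\subsection{Sparsity thresholds}

The following consequence does not assume (C3).

\begin{corollary}[Consistency and exact recovery]\label{cor:threshold}
Assume (C1), (C2) and $k<\infty$.
\begin{enumerate}
\item There is an estimator with $L^{-1}\calL(\hat\ell,\ell)\to0$ in probability if and only if $Lnp\gg(L/n)^{1/k}$.
\item Suppose that $L\log L=o(n)$, fix $\varepsilon\in(0,1)$, and let
$$
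\Delta_*=\Big(\frac{L\log L}{I\,n}\Big)^{1/k}.
$$
If $Lnp\ge(1+\varepsilon)\Delta_*$, all labels can be recovered w.h.p. If $Lnp\le(1-\varepsilon)\Delta_*$, every estimator makes an error w.h.p.
\end{enumerate}
Both positive statements are achieved in polynomial time by TWIG, after deleting edges at random if necessary.
\end{corollary}

These results relate to earlier work as follows.
\begin{itemize}
\item Take $L=\sqrt n$. Theorem 4 of \citet{jing} requires $\Delta\gtrsim\log^4n$ for consistency and $\Delta\gtrsim n^{1/4}\log^{5/2}n$ for exact recovery. For finite $k$, both true thresholds are $n^{-1/(2k)+o(1)}$.

\item The exponent of \citet{lyu} is that of an oracle who knows the node memberships. For a fixed model it has order $n^2p$. In the range of Theorem~\ref{thm:lower}(1), it cannot be attained when $k\ge2$: the true exponent is smaller by a factor of order $\Delta^{k-1}$.

\item In the model of \citet{lei}, both classes have the same constant degree function, so $k=\infty$. Their impossibility result at $\Delta\to0$ belongs to the last level of our classification.

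\item In bipartite block models, the smaller side can be clustered even when the larger side cannot; see \citet{feldman}, \citet{florescu}, \citet{ndaoud} and \citet{braun}. This is the closest precedent for our upper bound. Viewing the layer-by-node degree matrix as a bipartite graph suggests the order $\sqrt{L/n}$ for $k=2$, and $M_T$ with $|T|=0$ is a variant of the hollowed Gram matrix used there. For $k(a,b)\ge3$, classes $a$ and $b$ have the same degree function, and that approach has no signal to use.

\item The connection between tree densities, branching processes and color refinement is known; see \citet{br} and \citet{dvorak}. What is new here is that the size of the first distinguishing tree fixes the statistical threshold, and that trees of this size suffice when the colors are latent.
\end{itemize}

\section{Examples}\label{sec:examples}

\subsection{Two planted partitions}

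Let $\pi=(1/2,1/2)$. Give each node two independent ${\rm Bern}(\gamma)$ coordinates, where $0<\gamma<1$. Let $P_a$ equal $1$ if the $a$-th coordinates agree and $\alpha\in(0,1)$ otherwise. The degree functions $P_11$ and $P_21$ are independent copies of a variable $D$, which equals $\alpha+(1-\alpha)\gamma$ with probability $\gamma$ and $\alpha+(1-\alpha)(1-\gamma)$ otherwise.

If $\gamma=1/2$, as in the simulations of \citet{jing}, then $D$ is constant and $t_a(F)=D^{|F|}$. Hence $k=\infty$. If $\gamma\ne1/2$, the two marked trees with two edges have intensities $\frac12(\EE D^2,(\EE D)^2)$ under class 1, and the same pair reversed under class 2. Hence
$$
k=2,\qquad I=\tfrac12\big(\sqrt{\EE D^2}-\EE D\big)^2.
$$
Any fixed imbalance thus moves the threshold down to $\sqrt{L/n}$.

\subsection{Every tree index occurs}

\begin{theorem}[Construction]\label{thm:example}
For every integer $k\ge1$ there is a model of index $k$ satisfying (C1), with $m=2$, $q=2\lceil k/2\rceil$, uniform $\mu$ and $\pi$, and positive definite $P_1,P_2$. If $k$ is even, a single layer has the same law under both classes, for every $p$.

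Under (C2), these models and the planted partition models above w.h.p.\ satisfy conditions (A1)--(A4) of \citet{jing}. They also satisfy the initialization condition of that paper once $Lnp\ge C\log^4n$.
\end{theorem}

\section{Conclusion and discussion}\label{sec:discussion}

Under (C1)--(C3), the limit of layer clustering is governed by the tree index. Rank, conditioning and balance assumptions do not determine it, since they are compatible with every index. For finite index there is no gap between the statistical and the polynomial-time thresholds.

Our results are asymptotic and concern fixed models. The index is not continuous in the parameters, and classes with different densities have $k(a,b)=1$. It would be useful to have bounds for classes whose small-tree densities nearly agree, and to choose $s$ and $\tau$ from the data. We have not determined the error exponent when $\Delta$ tends to a positive constant, where trees of all sizes contribute.

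\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:stable}}

Suppose that $k(a,b)>s$. For a $\Pi$-tree $T$, the function $f_T$ is a convex combination of the functions of $[m]$-colored trees of the same shape. This gives (\ref{eq:R1}), and together with (\ref{eq:double}) it gives (\ref{eq:R2}). So $a$ and $b$ are never separated.

Every strict refinement adds a cell. Hence the partition $\Pi$ reached after $m-1$ steps satisfies $\calR_s(\Pi)=\Pi$. Averaging (\ref{eq:R1}) and (\ref{eq:R2}) over $b\in[a]$ gives, for $\Pi$-trees,
\begin{align}
\ip{f_T}{P_af_{T'}}&=\ip{f_T}{P_{[a]}f_{T'}}&&\text{if }|T|+|T'|+1\le s,\label{eq:avg1}\\
P_af_T&=P_{[a]}f_T&&\text{if }2|T|+2\le s.\label{eq:avg2}
\end{align}
Consider a tree with at most $s$ edges, each carrying either some $P_a$ (a \emph{raw} edge) or some $P_\calC$. We claim that its density is unchanged when every raw $P_a$ is replaced by $P_{[a]}$.

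We use induction on the number of raw edges. For one raw edge the claim is (\ref{eq:avg1}). If there are at least two, take a longest path whose first and last edges are raw. The two branches beyond the ends of this path contain no raw edge, so they are rooted $\Pi$-trees. They share no edge with each other or with the path. Thus the smaller one, $T$, has $2|T|+2\le s$. By (\ref{eq:avg2}), the raw edge leading to $T$ can be replaced without changing the density. This completes the induction.

If $[a]=[b]$ and $F$ is an $[m]$-colored marked tree with $|F|\le s$, the claim shows that $t_a(F)$ and $t_b(F)$ equal the density of the same $\Pi$-tree. So $k(a,b)>s$, and $\Pi=\Pi_s$.\qed

\subsection{Proof of Lemma~\ref{lem:counts}}

Let $Y$ be the count in (\ref{eq:counts}). Consider an injective placement of $T$ in $V$ with root in community $u$, together with a choice, for each edge, of a layer other than $l$ with the right color. The placement is realized if these edges are present and no other edge of the network on $V$, outside layer $l$, touches its nodes. The number of realized placements is $\aut(T)Y$. The absence of other edges has probability $1-O(\Delta)$, and
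$$
\sum_{l'\ne l:\ \zeta(l')=\calC}P_{\ell_{l'}}=L\big(\pi_\calC P_\calC+o(1)\big).
$$
Summing over placements shows that $\EE Y$ equals the right side of (\ref{eq:counts}), uniformly in $l$.

Write $Y=\sum_UY_U$, where $Y_U\le s$ counts the nodes whose component has node set $U$. If $U\ne U'$ intersect, then $Y_UY_{U'}=0$. If they are disjoint, the only requirement that the two variables share is the absence of edges between $U$ and $U'$. This has probability $1-O(Lp)$, so $\EE Y_UY_{U'}\le(1+CLp)\EE Y_U\EE Y_{U'}$. Therefore
$$
L\cdot\frac{{\rm Var}\,Y}{(\EE Y)^2}\le\frac{CL}{n\Delta^{s-1}}+CL^2p=\frac{C\Delta}{S_s}+\frac{CL\Delta}{n}\to0.
$$
Chebyshev's inequality and a union bound prove (\ref{eq:counts}), with a deterministic $o(1)$. The proof for $V_T$ is the same.

The sets $V_T^l$ do not depend on layer $l$ and are disjoint for different $T$. So different $F$ use disjoint sets of node pairs, which gives the independence. Under (\ref{eq:counts}) the sizes of these sets diverge, and the conditional mean of $X_l(F)$ is
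$$
(1+o(1))\,p|V|^2\Delta_V^{|F|-1}\frac{\ip{\phi_T}{P_{\ell_l}\phi_{T'}}}{1+\ind\{T=T'\}}=(1+o(1))S_{|F|}(V)\theta_{\ell_l}(F).
$$
This proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:round}}

\paragraph{The matrices.} Fix $T$ with $2|T|+2\le s$. Put $g_a=P_a\phi_T$, $M^*(l,l')=\ip{g_{\ell_l}}{g_{\ell_{l'}}}$ and $\beta=S_{2|T|+2}(V)/L$. Then $\beta L\to\infty$. Condition on the network on $V$, and assume that $V_T$ satisfies (\ref{eq:counts}). The expected number of edges in layer $l$ from $i\in V'$ to $V_T$ is
$$
\lambda_{il}=(1+o(1))L^{-1}\Delta_V^{|T|+1}g_{\ell_l}(x_i).
$$
Given two specified edges from $i$ to $V_T$, there is no third with probability $1-O(\Delta)$. Since $|V_T|\to\infty$, we get, uniformly in $l,l'$ and including the case $l=l'$,
$$
\EE M_T(l,l')=(1+o(1))\sum_{i\in V'}\lambda_{il}\lambda_{il'}=\beta\big(M^*(l,l')+o(1)\big).
$$
For $z,z'\in\{\pm1\}^L$, the variable $z^\top M_Tz'$ is a sum over $i\in V'$ of independent terms bounded by $2$, with total variance $O(\beta L^2)$. By Bernstein's inequality, for $\delta\in(0,1)$ it deviates from its mean by more than $\delta\beta L^2$ with probability at most $2e^{-c\delta^2\beta L^2}$. As $\beta L\to\infty$, a union bound over the $4^L$ pairs shows that $E=M_T/\beta-M^*$ satisfies $\max_{z,z'}|z^\top Ez'|=o(L^2)$ w.h.p.

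Grothendieck's inequality \citep[see][]{guedon} gives $|{\rm tr}(EX)|\le2\max_{z,z'}|z^\top Ez'|$ for every $X\succeq0$ with diagonal entries at most $1$. For small $\tau$, the matrix $M^*$ lies in the convex set of Step 2(a). The obtuse angle property of projections then yields
$$
\|\widehat M_T-M^*\|_{\rm F}^2\le{\rm tr}\big(E(\widehat M_T-M^*)\big)\le\frac4\tau\max_{z,z'}|z^\top Ez'|=o(L^2).
$$
So all but $o(L)$ rows of $L^{-1/2}\widehat M_T$ are within $o(1)$ of the corresponding rows of $L^{-1/2}M^*$. Rows of the latter matrix from classes $a$ and $b$ coincide if $g_a=g_b$. Otherwise their squared distance tends to $\sum_{a'}\pi_{a'}\ip{g_a-g_b}{g_{a'}}^2$, which is positive because $g_a-g_b$ cannot be orthogonal to both $g_a$ and $g_b$.

\paragraph{The embedding.} By Lemma~\ref{lem:counts}, on the event (\ref{eq:counts}) for $l$, the variable $X_l(F)/S_{|F|}(V)$ has conditional mean $\theta_{\ell_l}(F)+o(1)$ and variance $o(1)$. By the inequalities of Chebyshev and Markov, w.h.p.
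\begin{equation}\label{eq:Xconv}
X_l(F)/S_{|F|}(V)=\theta_{\ell_l}(F)+o(1)\quad\text{for all $|F|\le s$ and all but $o(L)$ layers.}
\end{equation}
Hence there are centers, one for each cell of $\calR_s(\Pi)$, such that all but $o(L)$ points $y_l$ are within $o(1)$ of the center of their cell. Call these points good. The distances between centers are bounded below by a positive constant. Since there are finitely many $\Pi$, we may assume that these distances exceed $10\tau$ and that $\min_a\pi_a>2\tau$.

\paragraph{The clustering.} Every good point is dense. Every dense point is within $\tau$ of a good point, and so within $\tau+o(1)$ of a center. Thus at most one point is selected near each center. By maximality at least one is, since a good point of that center is more than $3\tau$ from the dense points of all other centers. Each good point is therefore assigned to the selected point of its own center.\qed

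\subsection{Proof of Theorem~\ref{thm:forest}}

Consider a branching process whose root has type drawn from $\mu$. An individual of type $u$ has independent ${\rm Poi}(dP_{\ell_l}(u,v)\mu_v)$ numbers of children of type $v$ through layer $l$. The mean number of its children is $h(u)=O(\Delta)$, so for large $n$ the process is almost surely finite.

Given the type of the root, the numbers of its children with a given layer and a given untyped subtree are independent Poisson variables. By induction on the size, the untyped family tree is $H$ rooted at $o$ with probability $d^{|H|}J_\ell(H)/\aut(H,o)$. The orbit of $o$ has $\aut(H)/\aut(H,o)$ nodes. Computing the total probability and the mean degree of the root gives
$$
\sum_H(|H|+1)w_\ell(H)=\bar n,\qquad\sum_H2|H|w_\ell(H)=\bar n\ip1h.
$$
Hence $\sum_Hw_\ell(H)=\bar n-\bar n\ip1h/2$. In particular, $\QQ_\ell$ is well defined.

A forest on $N$ nodes with component counts $(N_H)$ has $N!/\prod_H\big(N_H!\aut(H)^{N_H}\big)$ distinct numberings. It follows that $\QQ_\ell(G)=\sum_x\QQ_\ell(G,x)$ for each numbered forest $G$, where
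$$
\QQ_\ell(G,x)=e^{-\bar n+\bar n\ip1h/2}\,\frac{\bar n^N}{N!}\prod_{i=1}^N\mu_{x_i}e^{-h(x_i)}\prod_{(ij,l)\in G}pP_{\ell_l}(x_i,x_j).
$$
On the other hand,
$$
\PP_\ell(G,x)=e^{-\bar n}\frac{\bar n^N}{N!}\prod_{i=1}^N\mu_{x_i}\prod_{(ij,l)\in G}pP_{\ell_l}(x_i,x_j)\prod_{(ij,l)\notin G}\big(1-pP_{\ell_l}(x_i,x_j)\big).
$$
Let $\mathbf N\in\mathbb Z^q$ list the community sizes and let $K=p\sum_lP_{\ell_l}$. In ordinary matrix notation, $h=\bar nK\mu$. If $G$ is a forest and $N\le2\bar n$, the logarithm of the last product is
$$
-\tfrac12\mathbf N^\top K\mathbf N+O(LpN+Lp^2N^2+pN)=-\tfrac12\mathbf N^\top K\mathbf N+O(\Delta).
$$
The three error terms come from the diagonal, from the expansion of the logarithm, and from the fewer than $N$ edges of $G$. Therefore
$$
\log\frac{\PP_\ell(G,x)}{\QQ_\ell(G,x)}=-\tfrac12(\mathbf N-\bar n\mu)^\top K(\mathbf N-\bar n\mu)+O(\Delta).
$$
Under $\PP_\ell$ we have $\EE\|\mathbf N-\bar n\mu\|^2=\bar n$, so the quadratic form has expected absolute value $O(\Delta)$. The expected number of cycles, including pairs of parallel edges, is at most $\sum_{j\ge2}(C\Delta)^j\to0$. Also $N\le2\bar n$ w.h.p. Thus $\QQ_\ell(G,x)/\PP_\ell(G,x)\to1$ in $\PP_\ell$-probability, uniformly in $\ell$. The joint laws are at distance $\EE_{\PP_\ell}(1-\QQ_\ell/\PP_\ell)_+\to0$, and this bounds the distance between the marginals.\qed

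\subsection{Proof of Lemma~\ref{lem:cancel}}

Let $|H|=j$ and first suppose that $\kappa<\infty$. We claim that
\begin{equation}\label{eq:Jdiff}
|J_\ell(H)-J_{\ell'}(H)|\le C^{j+1}\Big[\Delta^{(\kappa-j)_+}\ind\{H\text{ uses layer }l\}+d\,\ind\{\kappa\le2\}\Big].
\end{equation}
Passing from $\ell$ to $\ell'$ changes both $h$ and the matrices on the edges of layer $l$. The change in $h$ is $d(P_b-P_a)1$. It vanishes for $\kappa\ge3$ by (\ref{eq:double}), and otherwise it accounts for the second term.

Now keep $h$ fixed and change the matrices. This matters only if $H$ uses layer $l$, and the bound is trivial for $j\ge\kappa$. For $j<\kappa$, expand $\exp\{-\sum_vh(x_v)\}$ to order $\kappa-j-1$. The remainder is $O(\Delta^{\kappa-j})$. The function $h$ is a linear combination of the functions $P_{a'}1$, and a factor $(P_{a'}1)(x_v)$ amounts to a pendant edge of color $a'$ at $v$. So the retained terms form a linear combination of densities of trees with fewer than $\kappa$ edges. By the definition of $\kappa$, these densities do not change when edges are recolored from $a$ to $b$ one at a time. This proves (\ref{eq:Jdiff}). If $\kappa=\infty$, the same argument applies to the whole exponential series and gives $J_\ell=J_{\ell'}$.

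By (C1), $J_{\ell'}(H)\ge c^{j+1}$. Hence
$$
\chi(H)\le\frac{C^{j+1}\bar nd^j}{\aut(H)}\Big[\Delta^{2(\kappa-j)_+}\ind\{H\text{ uses layer }l\}+d^2\,\ind\{\kappa\le2\}\Big].
$$
Cayley's formula gives $\sum_{|H|=j}1/\aut(H)=(j+1)^{j-1}L^j/(j+1)!\le e^{j+1}L^j$. Requiring an edge in layer $l$ multiplies this sum by at most $j/L$. Requiring an edge in layer $l$ and another edge in a layer of $\Lambda$ multiplies it by at most $j^2|\Lambda|/L^2$.

The terms containing $d^2$ therefore sum to $O(nd^2)=O(S_2/L)$. They occur only for $\kappa\le2$, where this is $O(S_\kappa/L)$. The other terms with $j$ edges sum to at most
$$
C^{j+1}S_j\Delta^{2(\kappa-j)_+}=C^{j+1}S_\kappa\Delta^{|j-\kappa|}.
$$
So the sizes $j\ne\kappa$ contribute $O(S_\kappa\Delta)$ in total. The size $j=\kappa$ contributes $O(S_\kappa)$, of which the trees that are not private contribute $O(S_\kappa|\Lambda|/L)$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

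Under $\PP_\ell$ we have $N\ge n$ w.h.p., and then the first $n$ nodes span a copy of $\bA$. By Theorem~\ref{thm:forest}, it suffices to prove both parts when the observation is $G\sim\QQ_\ell$. In this model,
\begin{equation}\label{eq:llr}
\log\frac{\QQ_{\ell'}(G)}{\QQ_\ell(G)}=\sum_H\xi_H,\qquad
\xi_H=N_H\log\frac{w_{\ell'}(H)}{w_\ell(H)}+w_\ell(H)-w_{\ell'}(H).
\end{equation}
Under $\QQ_\ell$ the $\xi_H$ are independent, and the Poisson generating function gives $\EE e^{-\xi_H}=e^{\chi(H)}$. Thus $\chi^2(\QQ_\ell\|\QQ_{\ell'})=\exp\{\sum_H\chi(H)\}-1$, and part 2 follows from Lemma~\ref{lem:cancel}.

For part 1, write $S=S_k$ and $\delta=\varepsilon I/4$. Choose $a,b$ with $k(a,b)=k$ and $I_{ab}=I$. Put $r=Le^{-(1+\varepsilon)IS}$, which is at least $1$ by assumption. When $\ell_l=a$, let $\ell^l$ be $\ell$ with this entry changed to $b$, and define
$$
\Gamma(\ell,G)=\big\{l:\ \ell_l=a,\ \QQ_{\ell^l}(G)\ge e^{-2\delta S}\QQ_\ell(G)\big\}.
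$$
We show that $\Gamma$ is large and that this forces many errors. This is a quantitative form of the label-flipping argument for exact recovery, as in \citet{abh}.

\paragraph{Many labels are ambiguous.} Condition on $\ell$, with label frequencies tending to $\pi$. Let $\Lambda$ consist of $\lfloor L/S\rfloor$ layers of class $a$. A tree private to $l\in\Lambda$ determines a marked tree $F$ with $|F|=k$: mark its edge in layer $l$ and color the other edges by their classes. Let $N_l(F)$ count the components that are private to $l$ and determine $F$. These variables involve disjoint sets of trees, so they are independent Poisson variables over all $l\in\Lambda$ and $F$.

There are $(1+o(1))\pi(F)L^{k-1}$ ways to give the colored edges of $F$ layers outside $\Lambda$ of the right classes. By the orbit-stabilizer formula, the sum of $1/\aut(H)$ over the resulting trees is this number divided by $\aut(F)$. For each such tree, $J_\ell(H)=t_a(F)+O(\Delta)$ and $J_{\ell^l}(H)=t_b(F)+O(\Delta)$. Hence $N_l(F)$ has mean $(1+o(1))S\theta_a(F)$, and $w_{\ell^l}(H)/w_\ell(H)=\theta_b(F)/\theta_a(F)+O(\Delta)$.

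The function maximized in (\ref{eq:I}) vanishes at $0$ and $1$, so its maximizer $t$ is interior. Put $\theta_*=\theta_a^{1-t}\theta_b^t$. With sums over $|F|=k$, the first-order condition gives
\begin{equation}\label{eq:tilt}
\sum\Big[\theta_*\log\frac{\theta_b}{\theta_a}+\theta_a-\theta_b\Big]=0,
\quad\text{and hence}\quad
\sum\Big[\theta_*\log\frac{\theta_*}{\theta_a}-\theta_*+\theta_a\Big]=I.
\end{equation}
Let $\calE_l$ be the event that $N_l(F)=\lfloor S\theta_*(F)\rfloor$ for all $F$. These events are independent for $l\in\Lambda$, and by symmetry they have a common probability $\rho$. Stirling's formula and the second identity in (\ref{eq:tilt}) give $\rho=e^{-IS+o(S)}$.

Apply (\ref{eq:llr}) with $\ell'=\ell^l$. On $\calE_l$, the trees private to $l$ contribute $o(S)$, by the first identity in (\ref{eq:tilt}). Let $Y_l$ be the contribution of all other trees. It is independent of $\calE_l$. By Markov's inequality and Lemma~\ref{lem:cancel},
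$$
\QQ_\ell(Y_l<-\delta S)\le e^{-\delta S}\,\EE e^{-Y_l}=e^{-\delta S+o(S)}\to0.
$$
The number of $l\in\Lambda$ for which $\calE_l$ holds is binomial with mean $|\Lambda|\rho=re^{\varepsilon IS+o(S)}\to\infty$. The expected number of these with $Y_l<-\delta S$ is $o(|\Lambda|\rho)$, and for large $n$ all the others belong to $\Gamma$. Therefore, w.h.p.,
\begin{equation}\label{eq:Gamma}
|\Gamma(\ell,G)|\ge R:=re^{3\delta S}.
\end{equation}

\paragraph{Ambiguity forces errors.} Fix a deterministic estimator $\hat\ell(G)$. Let $\nu$ be the joint law of $(\ell,G)$. Let $\calE$ be the set of pairs for which (\ref{eq:Gamma}) holds and $\hat\ell$ differs from $\ell$ in at most $r$ places.

For $(\ell,G)\in\calE$, at least $R-r$ indices $l\in\Gamma$ have $\hat\ell_l=a$. Map each such triple $(\ell,G,l)$ to $(\ell^l,G)$. The mass of the image is at least $(\pi_b/\pi_a)e^{-2\delta S}\nu(\ell,G)$. The vector $\ell^l$ differs from $\hat\ell(G)$ in at most $r+1$ places, and $l$ is one of them. Since $l$ and $\ell^l$ determine $\ell$, each image has at most $r+1$ preimages. Summing the masses gives
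$$
(R-r)\,\frac{\pi_b}{\pi_a}\,e^{-2\delta S}\,\nu(\calE)\le r+1\le2r,
$$
so $\nu(\calE)\le Ce^{-\delta S}$. Apply this to the $m!$ relabelings of $\hat\ell$ and use (\ref{eq:Gamma}). We find that $\calL(\hat\ell,\ell)>r$ w.h.p. The bounds are uniform over estimators, so they also hold for randomized ones.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Condition on $x$ and $\ell$. W.h.p.\ the label frequencies are $\pi+o(1)$ and the membership frequencies are $\mu+o(1)$ in each set of Step 1. The rounds of Step 2, and Steps 3 and 4, use disjoint sets of nodes. Each is therefore independent of the output of the earlier ones, which we may treat as deterministic. Part 1 follows from Lemma~\ref{lem:round}, applied $m-1$ times, and Lemma~\ref{lem:stable}.

For $s=k$ the coloring matches the partition into singletons, so we identify colors with classes. By (\ref{eq:Xconv}), $\hat\theta_a(F)=\theta_a(F)+o(1)$ w.h.p. For small $\tau$, it follows that $\hat k(a,b)=k(a,b)$ for all $a\ne b$. Condition on these events.

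Fix a layer $l$ of class $a$ and a class $b\ne a$, and put $j=k(a,b)$. Condition on the other layers on $V_*$, and suppose that they satisfy (\ref{eq:counts}) for $l$. A sum $X$ of independent Bernoulli variables obeys $\EE e^{\lambda X}\le\exp\{(e^\lambda-1)\EE X\}$ for all real $\lambda$. Let $t$ be the maximizer in (\ref{eq:I}). By Lemma~\ref{lem:counts} and the Chernoff bound, the probability that $a$ fails to beat $b$ is at most
$$
\exp\Big\{S_j(V_*)\Big(\sum_{|F|=j}\big[\theta_a\big((\theta_b/\theta_a)^t-1\big)-t(\theta_b-\theta_a)\big]+o(1)\Big)\Big\}
=e^{-(I_{ab}+o(1))S_j(V_*)}.
$$
If $j<k$, then $S_j(V_*)/S_k\to\infty$. If $j=k$, then $I_{ab}\ge I$ and $S_k(V_*)\ge(1-\eta)^{k+1}S_k\ge(1-\varepsilon/2)S_k$. So the expected number of layers that satisfy (\ref{eq:counts}) and are misclassified is at most $mL\exp\{-(1-\varepsilon/2-o(1))IS_k\}$. All layers satisfy (\ref{eq:counts}) w.h.p., and Markov's inequality proves part 2.\qed

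\subsection{Proof of Corollary~\ref{cor:threshold}}

Keeping each edge independently with probability $p'/p$ turns the model at level $p$ into the model at level $p'\le p$. So whatever is achievable at one level is achievable at all higher levels.

Let $\Delta_0=(L/n)^{1/k}\to0$. If $\Delta/\Delta_0\to\infty$, reduce $\Delta$ to $\min(\Delta,\sqrt{\Delta_0})$ and apply Theorem~\ref{thm:upper}. Conversely, suppose that $S_k=(\Delta/\Delta_0)^k$ is bounded along a subsequence, and that some estimator has error rate at most $\delta_n\to0$ w.h.p. Along this subsequence, raise $p$ so that $S_k\to\infty$, slowly enough that $\Delta\to0$, $IS_k\le\frac12\log L$ and $e^{-2IS_k}>\delta_n$. The rate $\delta_n$ is still achievable, which contradicts Theorem~\ref{thm:lower} with $\varepsilon=1/2$.

For part 2, note that $\Delta_*\to0$. At $\Delta=(1+\varepsilon)\Delta_*$ we have $IS_k\ge(1+\varepsilon)\log L$. Theorem~\ref{thm:upper}, with $\varepsilon/2$ in place of $\varepsilon$, then gives $\calL(\hat\ell,\ell)<1$ w.h.p. At $\Delta=(1-\varepsilon)\Delta_*$ we have $IS_k\le(1-\varepsilon)\log L$, and Theorem~\ref{thm:lower} gives $\calL(\hat\ell,\ell)>0$ w.h.p. Monotonicity covers the remaining values of $\Delta$.\qed

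\subsection{Proof of Theorem~\ref{thm:example}}

\paragraph{The model.} Let $s=\lceil k/2\rceil-1$. The communities are the pairs $(u,\sigma)\in[s+1]\times\{\pm1\}$, and we regard $u$ and $\sigma$ as functions on them. Since Vandermonde matrices are invertible, there is a function $g$ of $u$ with $\ip g{u^j}=0$ for $0\le j<s$ and $\ip g{u^s}\ne0$. Put $\psi=g$ if $k$ is odd and $\psi=\sigma$ if $k$ is even. Define
$$
P\big((u,\sigma),(v,\sigma')\big)=uv+\ind\{(u,\sigma)=(v,\sigma')\},\qquad E=g\psi^\top+\psi g^\top,
$$
and let $P_1=P+\delta E$ and $P_2=P-\delta E$. For small fixed $\delta>0$, both are positive definite with positive entries. They are not proportional, because $E$ is nonzero and is either singular or indefinite. For even $k$, the map $\sigma\mapsto-\sigma$ preserves $\mu$ and exchanges $P_1$ and $P_2$. So a single layer has the same law in both classes.

\paragraph{The index.} As operators, $Pf=u\ip uf+f/q$ and $Ef=g\ip\psi f+\psi\ip gf$. Thus $P$ raises the degree of a polynomial in $u$ by at most one, and $E$ annihilates polynomials in $u$ of degree below $s$. By induction, if $|T|\le s$ then $f_T$ is a polynomial in $u$ of degree at most $|T|$. In particular,
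$$
\ip g{f_T}=0\ \text{ if }|T|<s,\qquad\ip\sigma{f_T}=0\ \text{ if }|T|\le s.
$$
For $F=\{T,T'\}$ we have
$$
t_1(F)-t_2(F)=2\delta\big(\ip g{f_T}\ip\psi{f_{T'}}+\ip\psi{f_T}\ip g{f_{T'}}\big).
$$
This can be nonzero only if $|F|\ge2s+1$ when $k$ is odd, or $|F|\ge2s+2$ when $k$ is even. In both cases this means $|F|\ge k$.

Let $T$ be the star with $s$ edges of color 1, rooted at its center. Then $f_T=(u\ip u1+1/q)^s$, so $z=\ip g{f_T}\ne0$. For odd $k$, take $T'=T$, which gives the difference $4\delta z^2$. For even $k$, let $T'$ be an edge of color 1 followed by $T$. Then $f_{T'}=Pf_T+\delta z\sigma$, and the difference is $2\delta^2z^2$. In both cases $|F|=k$, so the index is exactly $k$.

\paragraph{The conditions of Jing et al.} In both families of Section~\ref{sec:examples}, class $a$ has probability matrix $Z_aB_aZ_a^\top$. Here $Z_a$ is its membership matrix, $B_a/p$ is fixed and positive definite, and $P_1,P_2$ are not proportional. Write $\bar Z=(Z_1,Z_2)=\bar U\bar D\bar R^\top$ for the thin singular value decomposition, and let $r$ now denote its rank.

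Conditions (A3) and (A4) require balanced classes and hold by the law of large numbers. Condition (A2) requires $\bar D$ to be well conditioned. It holds because $\bar Z$ has a fixed set of distinct rows, each occurring in a proportion with a positive limit. So its nonzero singular values have order $\sqrt n$.

Condition (A1) concerns the $r\times r\times2$ tensor with slices $\bar B_1=\bar R^\top{\rm diag}(B_1,0)\bar R$ and $\bar B_2=\bar R^\top{\rm diag}(0,B_2)\bar R$. It requires each unfolding to have least singular value at least $cp$. For the first two modes this follows from $\bar B_1+\bar B_2\succeq cpI_r$. For the third, every unit vector $(v_1,v_2)$ satisfies
$$
\|v_1\bar B_1+v_2\bar B_2\|_{\rm F}\ge\frac{\|v_1Z_1B_1Z_1^\top+v_2Z_2B_2Z_2^\top\|_{\rm F}}{\|\bar Z\|^2}\ge cp,
$$
since $P_1$ and $P_2$ are linearly independent.

Finally, their initialization condition asks that the $r$-th singular value of $\bar Z\,{\rm diag}(L_1B_1,L_2B_2)\bar Z^\top$ be at least $C\sqrt\Delta\log^2n$, where $L_a$ is the number of layers of class $a$. This singular value is at least $c\Delta$, so the condition holds once $\Delta\ge C\log^4n$.\qed

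\end{document}
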